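# How much defection can tie-breaking overcome?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents in a Prisoner's Dilemma, each of which observes an even number $n$ of others. In synchronous rounds, an agent follows the herd with probability $\zeta$ and otherwise defects, as its payoff advises. Schweitzer, Mavrodiev and Tessone proposed to promote cooperation by biasing herding *only in ties*, where agents cooperate with probability $\alpha>1/2$. We ask for the lowest $\zeta$ at which this turns an arbitrarily small random minority of cooperators into a majority, if the directed network of observations can be designed. For herding that follows the local majority, and $\alpha\le5/6$, this level tends to exactly $1/(2\alpha)$ as $n\to\infty$. In a well-mixed population it tends to $1$. The gain requires agents with exponentially large audiences. If nobody is observed by more than $\Delta$ others, where $2n\le\Delta\le e^{o(n)}$, the largest tolerable share of payoff-driven decisions is $(2+o(1))(\ln\Delta)/n$. As an upper bound, this holds for every monotone herding rule that is biased only in ties.

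*Keywords: Prisoner's dilemma, social herding, majority dynamics, network design*

## 1 Introduction

*Defection* is the best response in a one-shot Prisoner's Dilemma, so *cooperation* can spread only if some decisions have another motive. Schweitzer, Mavrodiev and Tessone [1] let a share $\zeta$ of all decisions be made by social herding. With $n=4$ neighbors, they found cooperative majorities for $\zeta$ above about $0.8$. They also noticed that it is enough to influence agents whose neighborhood is evenly split. They recommended this as a cheap mechanism, since nobody has to be turned against a majority. Later simulations have also found that conformity can help cooperation [2].

Rigorous work on related dynamics runs in several directions:

- *biased ties without noise:* on large square lattices, majority dynamics with ties resolved toward one state spreads that state from any positive density [3, 4],
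- *noise without biased ties:* an existing majority can resist a spontaneous push toward the other state, up to a critical strength that approaches $1/2$ for large samples of neighbors [5, 6],
- *both biases together:* Capannoli et al. [7] study how long a unanimous state persists on directed graphs, when agents sample two neighbors,
- *designed networks:* without noise, a bounded number of well-placed seeds can convert an arbitrarily large network [8].

In this paper we ask how far the mechanism of [1] can be pushed by the choice of the network. The seeds are random and arbitrarily rare, and cooperation has to *gain* the majority. To our knowledge, this optimum has not been studied before.

For large $n$ the prospects look poor. An agent between a cooperating and a defecting group is tied only if none of its $n/2$ neighbors on the cooperating side makes a payoff-driven decision. This has probability $\zeta^{n/2}$. Accordingly, with monotone herding a well-mixed population tolerates a share of at most $(2\ln2)/n$ of such decisions (Sect. 2.3).

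We obtain two insights, stated in Sect. 3 for synchronous updating and large $n$. First, suitable directed networks tolerate a *constant* share. If ties lead to cooperation with probability $\alpha\le5/6$, the majority rule succeeds as soon as $\alpha\zeta>1/2$, and no network does better. Second, this has a price. With monotone herding, some agents must be observed by about $\zeta^{-n/2}$ others, which rules out regular lattices. For $\zeta>3/4$, audiences of about this size also suffice.

The lower bounds (Sect. 4) couple several runs of the dynamics. The constructions (Sect. 5) use three classical ideas: von Neumann's bundles of unreliable elements [9], formulas of near-unanimity gates [10, 11], and the crossing of rows and columns known from quorum systems [12].

## 2 Basic Model

### 2.1 Combining payoff and herding on a network

A *network* consists of $N$ agents. Each agent $i$ observes a set $\Gamma_i$ of $n$ other agents, its *neighborhood*, where $n$ is even. Observation need not be mutual. The *audience* of $j$ is the number of agents $i$ with $j\in\Gamma_i$. On an undirected regular graph, every audience equals $n$.

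Let $C_t$ be the set of cooperators in round $t$. Initially, agents cooperate independently with probability $\rho$. Given the past, all agents update simultaneously and independently, with

$$\Pr(i\in C_{t+1}\mid C_t)=\zeta\,h\big(|\Gamma_i\cap C_t|\big),\qquad 0<\zeta\le1. \tag{1}$$

Thus an agent plays the best response, defection, with probability $1-\zeta$. Otherwise it follows the herding rule $h:\{0,\dots,n\}\to[0,1]$. This is the round-by-round form of the worst-case model of [1]. That paper also uses a master equation in continuous time, which we do not treat.

### 2.2 Specifying the herding rule

We call $h$ a *tie-breaking rule* if it is nondecreasing on $\{k\ne n/2\}$ and

$$h(k)+h(n-k)=1\quad(k\neq n/2),\qquad h(n/2)=\alpha\in(1/2,1]. \tag{2}$$

Outside ties, such a rule treats both strategies alike. It is *monotone* if it is nondecreasing on all of $\{0,\dots,n\}$. Our constructions use the *majority rule*, with $h(k)=0$ for $k<n/2$ and $h(k)=1$ for $k>n/2$.

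The rule $h=(0,\frac14,\alpha_2,\frac34,1)$ gives the nonlinear mean-field equation in Sect. 4.2 of [1]. The table of rates in [1] lists $\alpha_2$ also for the switch of a tied cooperator to defection. The mean-field equation and the conclusions there require $1-\alpha_2$, and we follow these.

If $k+l\le n$, then

$$h(k)+h(l)\le\begin{cases}2\alpha&\text{always},\\ 1&\text{if $h$ is monotone and }(k,l)\ne(n/2,n/2).\end{cases} \tag{3}$$

The case $k=l=n/2$ is clear, so let $k<n/2$. Then $h(l)\le h(n-k)=1-h(k)$, unless $l=n/2$ and $h$ is not monotone. In that case we use $h(k)\le1/2<\alpha$.

### 2.3 Measuring the transition to cooperation

Let $f(t)$ be the expected fraction of cooperators. By Eq. (1), $f(t)\le\zeta$ for $t\ge1$. If $\zeta<1$ and $h(0)=0$, every finite network ends in full defection. We therefore consider sequences of networks with $N\to\infty$ at fixed $n$, and put

$$f_\infty(\rho)=\liminf_{t\to\infty}\ \liminf_{N\to\infty}f(t).$$

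A sequence shows *takeover* if $f_\infty(\rho)>1/2$ for every $\rho>0$. The *critical herding level* $\zeta_c(n,\Delta)$ is the infimum of the $\zeta$ at which the majority rule shows takeover on some sequence with audiences at most $\Delta$. We allow $\Delta=\infty$, and set $\zeta_c=1$ if there is no such $\zeta$. Throughout,

$$Q=\zeta^{-n/2}.$$

As a benchmark, take an infinite well-mixed population and a monotone rule. Then $f(t+1)=\zeta G(f(t))$, where $G(f)=\mathbb E\,h(\mathrm{Bin}(n,f))$ is nondecreasing. Put $H(k)=\mathbb E\,h(\mathrm{Bin}(k,\zeta))\le h(k)$. For $k\ne n/2$ we have $H(k)+H(n-k)\le1$. Since $h(n/2-1)\le1-\alpha$, for $Q\ge2$ we also have

$$H(n/2)\le\frac{\alpha}{Q}+(1-\alpha)\Big(1-\frac1Q\Big)\le\frac12 .$$

Hence $G(\zeta/2)=\mathbb E\,H(\mathrm{Bin}(n,1/2))\le1/2$, and a population starting below $\zeta/2$ never exceeds $\zeta/2$. A small minority can win only if $Q<2$, which implies $1-\zeta<(2\ln2)/n$.

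## 3 Results on the Critical Herding Level

The first theorem limits what any network can achieve.

**Theorem 1.** *Consider any network, any even $n$ and any tie-breaking rule. The following hold for all agents $i$ and all rounds $t$.*

*(a) If $\alpha\zeta\le1/2$ and $\rho\le1/2$, then $\Pr(i\in C_t)\le1/2$.*

*(b) Let $h$ be monotone, $Q>e$ and $\rho\le\zeta/2$. If all audiences are at most $Q/(e\ln Q)$, then $\Pr(i\in C_t)\le\zeta/2$.*

*(c) For the majority rule, if $\zeta\le9/17$ and $\rho\le9/19$, then $\Pr(i\in C_t)\le9/19$.*

The second gives networks on which cooperation comes close to its ceiling $\zeta$.

**Theorem 2.** *Consider the majority rule. Fix $\alpha\in(1/2,1]$, $\varepsilon>0$ and $\zeta_1>\max\{3/5,\,1/(2\alpha)\}$. There are constants $n_0$ and $\kappa$ such that the following hold for all even $n\ge n_0$ and all $\zeta\in[\zeta_1,1]$.*

*(a) Some sequence of networks has $f_\infty(\rho)\ge\zeta-\varepsilon$ for every $\rho>0$.*

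*(b) If $\zeta_1>3/4$, this can be achieved with audiences at most $\max\{2n,\ \kappa\,Q\ln(eQ)\}$.*

Thus, for fixed $\zeta<1$ above $\max\{3/4,1/(2\alpha)\}$, the least audience that permits takeover is $\zeta^{-n/2}$ up to a factor $O(n)$.

**Corollary.** *Fix $\alpha\in(1/2,1]$ and let $n\to\infty$ through even values.*

*(i) We have*
$$\max\Big\{\frac1{2\alpha},\frac9{17}\Big\}\le\zeta_c(n,\infty)\le\max\Big\{\frac1{2\alpha},\frac35\Big\}+o(1).$$
*In particular, $\zeta_c(n,\infty)\to1/(2\alpha)$ if $\alpha\le5/6$, and this fails if $\alpha>17/18$.*

*(ii) If $\alpha\le2/3$ and $\Delta\ge2n$, then $\zeta_c(n,\Delta)=\max\{1/(2\alpha),\ \Delta^{-2/n}\}+o(1)$.*

*(iii) If $2n\le\Delta\le e^{o(n)}$, then $1-\zeta_c(n,\Delta)=(2+o(1))(\ln\Delta)/n$.*

*Proof.* Part (i) combines Theorems 1(a), 1(c) and 2(a), with $\varepsilon=1/10$.

By Theorem 1(b), takeover with audiences at most $\Delta$ requires $Q\le e$ or $Q<e\Delta\ln Q$. Hence $Q\le\Delta^{1+o(1)}$. Conversely, for large $n$ the bound in Theorem 2(b) is at most $\Delta$ whenever $Q\le\Delta/(\ln\Delta)^2=\Delta^{1-o(1)}$. Both conditions have the form $\zeta\ge\Delta^{-(2+o(1))/n}$.

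If $\ln\Delta=o(n)$, the right side is $1-(2+o(1))(\ln\Delta)/n$, which gives (iii). In general it is $\Delta^{-2/n}+o(1)$. For $\alpha\le2/3$, Theorem 2(b) allows $\zeta_1$ arbitrarily close to $1/(2\alpha)$. Together with Theorem 1(a), this gives (ii). ∎

The necessary condition in this proof holds for every monotone tie-breaking rule and every $\Delta\ge n$. On undirected $n$-regular graphs, including periodic lattices, takeover under such a rule therefore requires $1-\zeta\le(2+o(1))(\ln n)/n$.

## 4 Coupling Investigations

### 4.1 Keeping two runs disjoint

For Theorem 1(a), we construct two runs $C_t$ and $C'_t$, each with the law of Eq. (1), that never share a cooperator. Since $\rho\le1/2$, they can start disjoint.

Suppose they are disjoint in round $t$, and agent $i$ sees $k$ and $l$ cooperators in the two runs. Then $k+l\le n$, so $\zeta h(k)+\zeta h(l)\le2\alpha\zeta\le1$ by Eq. (3). Draw independent uniform numbers $u_i\in[0,1]$. Let $i$ cooperate in the first run if $u_i<\zeta h(k)$, and in the second if $u_i>1-\zeta h(l)$. The runs stay disjoint, so $2\Pr(i\in C_t)\le1$. ∎

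### 4.2 Avoiding double ties

For a monotone rule, Eq. (3) shows that the only obstacle to this coupling is an agent tied in both runs. With small audiences, the payoff-driven decisions can be arranged to remove all such agents. A *$p$-thinning* of a set keeps each element independently with probability $p$.

**Lemma 1.** *Let $Q>e$, and let all audiences be at most $\Delta\le Q/(e\ln Q)$. For disjoint sets $D,D'$ of agents, one can couple a $\zeta$-thinning $C$ of $D$ with a $\zeta$-thinning $C'$ of $D'$ so that no agent $i$ has $|\Gamma_i\cap C|=|\Gamma_i\cap C'|=n/2$.*

We use Harris's inequality [13], which states that decreasing events of independent bits are positively correlated. The last step of the proof is the usual sequential comparison with a product measure, as in [14].

*Proof.* Put $s=1/\ln Q$, $z=\zeta^{1-s}$ and $q=z^{n/2}=e/Q$. By convexity, $1/z-1\le(1-s)(1/\zeta-1)$. Also $(1-q)^\Delta\ge1-\Delta q\ge1-s$. Therefore

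$$\frac z{1-z}\,(1-q)^\Delta\ge\frac\zeta{1-\zeta}. \tag{4}$$

Let $I$ be the set of agents with $n/2$ neighbors in $D$ and $n/2$ in $D'$. Let $W$ be a $z$-thinning of $D\cup D'$, conditioned on the event that $\Gamma_i\not\subseteq W$ for all $i\in I$.

For $Y\subseteq D$, let $g(Y)>0$ be the probability that an unconditioned $z$-thinning of $D'$ contains none of the sets $\Gamma_i\cap D'$ with $i\in I$ and $\Gamma_i\cap D\subseteq Y$. Then

$$\Pr(W\cap D=Y)\ \propto\ z^{|Y|}(1-z)^{|D\setminus Y|}\,g(Y).$$

Adding one agent $j$ to $Y$ adds at most $\Delta$ conditions to the definition of $g$. Each is a decreasing event of probability $1-q$. Harris's inequality gives $g(Y\cup\{j\})\ge(1-q)^\Delta g(Y)$. By Eq. (4), $j$ lies in $W$ with probability at least $\zeta$, given the status of all other members of $D$. By averaging, the same holds given the status of only some of them.

Now reveal the members of $D$ one at a time. If $j$ had conditional probability $p_j\ge\zeta$ of lying in $W$ and does lie in it, put it into $C$ with probability $\zeta/p_j$. Then $C\subseteq W$ is a $\zeta$-thinning of $D$. Construct $C'\subseteq W$ from $D'$ in the same way. An agent tied in both would belong to $I$ and have $\Gamma_i\subseteq W$, which is excluded. ∎

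To prove Theorem 1(b), we split each round into two steps. First, each agent joins a set $D_t$ independently with probability $h(|\Gamma_i\cap C_{t-1}|)$. Then $C_t$ is a $\zeta$-thinning of $D_t$. For $t=0$, agents join $D_0$ with probability $\rho/\zeta\le1/2$.

Start two runs with disjoint $D_0$ and $D_0'$. If $D_t$ and $D'_t$ are disjoint, thin them by Lemma 1. By Eq. (3), the two values of $h$ at each agent then sum to at most $1$. So $D_{t+1}$ and $D'_{t+1}$ can be drawn disjoint, as in Sect. 4.1. At every step, each run has the correct conditional law given the joint past. Hence $\Pr(i\in D_t)\le1/2$ and $\Pr(i\in C_t)\le\zeta/2$. ∎

### 4.3 Weighting eight runs

For Theorem 1(c), take five *light* runs of weight $2$ and three *heavy* runs of weight $3$. The total weight is $19$. Call a set of runs *admissible* if its weight is at most $9$. Each row of the table describes a random admissible set. Within each option, runs are chosen uniformly among the available ones.

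| Available runs | First option | Second option | Probability of including a given available run |
|---|---|---|---|
| all | 3 light, 1 heavy ($15/19$) | 3 heavy ($4/19$) | $9/19$ |
| all but one light | 3 light, 1 heavy ($12/17$) | 3 heavy ($5/17$) | $9/17$ |
| all but one heavy | 3 light, 1 heavy ($8/9$) | 1 light, 2 heavy ($1/9$) | $5/9$ |

By deleting runs at random, we can obtain any smaller inclusion probabilities.

We couple the runs so that every agent always cooperates in an admissible set of them. The first row provides the start. If the property holds in round $t$, the weighted sum of the eight neighbor counts of an agent is at most $9n<19n/2$. In some run the agent therefore sees fewer than $n/2$ cooperators, and must defect. In each of the others it must cooperate with probability at most $\zeta\le9/17$. The second or third row realizes these probabilities, independently for different agents. Taking expectations gives $19\Pr(i\in C_t)\le9$. ∎

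## 5 Designing the Network

We now prove Theorem 2. The aim is a unit that passes on cooperation if *either* of two groups cooperates. A network of such units multiplies rare seeds.

Put $r=5$ for part (a) and $r=2$ for part (b). In both cases we can fix $\gamma\in(0,\varepsilon/2]$ such that

$$\frac r{r+1}(\zeta-\gamma)\ge\frac12+\gamma,\qquad \alpha\zeta\ge\frac12+2\gamma \tag{5}$$

for all $\zeta\ge\zeta_1$. Put $c=\gamma^3/8$, and let $n$ be large in terms of $\gamma$. Constants in $O(\cdot)$ are absolute.

We use Hoeffding's inequality [15]. If $X$ is a sum of $s$ independent $\{0,1\}$-valued variables, then $\Pr(X\le\mathbb EX-xs)\le e^{-2x^2s}$. The same bound holds if $X$ counts marked items in several independent uniform samples without replacement, of total size $s$.

### 5.1 Transmitting a signal

A *team* is a set of $n$ agents with the same neighborhood. It *fires* if more than half of this neighborhood cooperated in the previous round. Its members then cooperate independently with probability $\zeta$. A *bundle* of *width* $b$ is a union of $b$ teams. It is *on* if at least a fraction $\zeta-\gamma$ of its agents cooperate.

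Our structures are layered, and agents observe only the preceding layer. We follow one signal, so consecutive layers are examined in consecutive rounds. The wiring is random at first, and probabilities include this randomness until we fix it.

A *stage* builds a bundle of width $b$ from input bundles $U_1,\dots,U_s$, each of width at least $b$. It is a *copy* if $s=1$ and a *vote* if $s=r+1$. Write $n=d_1+\dots+d_s$, with parts differing by at most one. From each $U_j$ choose $b$ disjoint sets of $d_j$ agents, uniformly and independently of all other choices. The $\ell$-th new team observes the union of the $\ell$-th sets. Unless stated otherwise, the new bundle has the same width as its inputs. A stage adds at most $n$ to any audience.

**Lemma 2.** *Fix a state of the preceding layer in which the input of a copy is on, or at least $r$ inputs of a vote are on. Then each given new team fires with probability at least $1-e^{-cn}$, and the new bundle is on with probability at least $1-e^{-cbn}$.*

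*Proof.* The expected fraction of cooperators in a new neighborhood is at least $(\frac r{r+1}-\frac1n)(\zeta-\gamma)\ge\frac12+\frac\gamma2$. If $u$ given teams all fail to fire, at most half of the $un$ agents they observe cooperate. This has probability at most $e^{-\gamma^2un/2}$. The case $u=1$ gives the first claim.

By a union bound, at least $\gamma b/2$ teams fail to fire with probability at most $2^be^{-\gamma^3bn/4}$. If fewer fail, the expected fraction of cooperators in the new bundle is at least $\zeta-\gamma/2$. The bundle is then on except with probability $e^{-\gamma^2bn/2}$. For large $n$, the two errors sum to at most $e^{-cbn}$ for all $b\ge1$. ∎

To *double* a bundle, we take the union of two copies of it. If we start from a bundle of width $b$ that is on, any number of successive doublings are all on, except with probability

$$\sum_{j\ge0}2e^{-c2^jbn}\le4e^{-cbn}. \tag{6}$$

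### 5.2 Recognizing intersecting families

A family of sets is *$r$-wise intersecting* if any $r$ of its members, not necessarily distinct, have a common element.

**Lemma 3.** *Consider $M$ disjoint bundles of width $b$ in one layer, and a nonempty $r$-wise intersecting family $\mathcal F$ of sets of these bundles. One can append layers, with audiences at most $2n$, that end in two teams $Z,Z'$ with the following property. If all bundles in some member of $\mathcal F$ are on, then $Z$ and $Z'$ are both on, except with probability $4Me^{-cbn}+3e^{-cn}$.*

*Proof.* We first construct a Boolean formula that accepts every set containing a member of $\mathcal F$. It has one variable for each bundle, and each gate is true if at least $r$ of its $r+1$ inputs are true. The induction is that of Baker and Pixley [11].

If $|\mathcal F|\le r$, take the variable of a common element. Otherwise choose distinct $F_1,\dots,F_{r+1}\in\mathcal F$, and feed the formulas for the families $\mathcal F\setminus\{F_j\}$ into one gate. Each member of $\mathcal F$ belongs to at least $r$ of these families, so it is accepted. All leaves of the formula have the same depth.

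Now double every bundle repeatedly, up to a common width $w$. By Eq. (6), the total error is at most $4Me^{-cbn}$. Pass each bundle through a binary tree of copies, all of the same depth, to obtain a separate bundle for every leaf. Replace each gate by a vote. The number of stages after the doublings does not depend on $w$, so their total error is at most $e^{-cn}$ for large $w$. Finally, let $Z$ and $Z'$ be two copies of width $1$ of the last bundle. No bundle feeds more than two stages. ∎

### 5.3 Spreading cooperation

An *OR unit* is a layered structure with two teams $A,B$ as its first layer and two teams $Z,Z'$ as its last. Let $T$ be its number of layers. It has *error* $\eta$ if, from every state in round $t$ that makes $A$ or $B$ fire, both $Z$ and $Z'$ are on in round $t+T$ with probability at least $1-\eta$.

The majority rule is monotone, so additional cooperators can only help. It therefore suffices to check two *test inputs*, in which one of $A,B$ fires and the other consists of defectors. If a randomly wired unit fails on each test input with probability at most $\eta$, some fixed wiring has error at most $2\eta$.

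**Lemma 4.** *Suppose there is an OR unit with fixed wiring, error $\eta\in(0,1/2)$ and audiences at most $\Delta$, where $\Delta\ge2n$. Then some sequence of networks with audiences at most $\Delta$ has*
$$f_\infty(\rho)\ge\zeta-\gamma-3\eta-4e^{-cn}\qquad\text{for every }\rho>0.$$

*Proof.* Attach to $Z'$ a chain of doublings, which we call the *crowd*. The unit and its crowd form a *module*. Make the chain so long that the crowd holds at least a fraction $1-\eta$ of the module.

If $Z'$ is on, both teams of the first doubling fire, whatever the precise state of $Z'$. Count each layer of the crowd in the round when this signal reaches it. By Eq. (6), the expected fraction of cooperators in this count is at least $(\zeta-\gamma)(1-4e^{-cn})$. Fix a wiring of the crowd that achieves this bound.

Take $L$ identical modules, indexed modulo $L$. Let $A_v$ observe $Z_{2v}$, and let $B_v$ observe $Z_{2v+1}$. Every agent now has $n$ neighbors, and each $Z_v$ is observed by two teams.

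Trace the state of $Z_v,Z'_v$ in round $t$ backward in blocks of $T$ rounds, numbered $s=0,1,\dots$. In block $s$ it depends only on the modules $2^sv+\{0,\dots,2^s-1\}$. For fixed $t$ and large $L$ these are distinct within each block, so the dependence forms a binary tree. The probability $p_t$ that $Z_v$ and $Z_v'$ are both on is then independent of $v$ and $L$. Moreover, the two teams observed by a module have independent states in each round up to $t$. A team that observes an on team fires, so

$$p_{t+T}\ge(1-\eta)(2p_t-p_t^2).$$

Each of $p_0,\dots,p_{T-1}$ is positive, because the finitely many relevant agents may all cooperate initially and herd afterward. The map on the right is increasing and concave on $[0,1]$. Its iterates from any positive value converge to $(1-2\eta)/(1-\eta)$. Thus $\liminf p_t\ge1-2\eta$, and

$$f_\infty(\rho)\ge(1-\eta)(1-2\eta)(\zeta-\gamma)(1-4e^{-cn}).$$

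This implies the claim. ∎

It remains to build, for any fixed small $\eta>0$, randomly wired units that fail on each test input with probability $O(\eta)+O(e^{-cn})$. Theorem 2 then follows from Lemma 4 by choosing $\eta$ small and $n_0$ large.

### 5.4 Crossing rows and columns

We first treat part (b), with $r=2$. The idea is that among many groups of $n/2$ agents on the cooperating side, one will cooperate unanimously. All agents observing that group then see at least a tie.

Put $m=\lceil2Q/\eta\rceil$. Fix $\lambda\ge4/\gamma$, depending only on $\gamma$ and $\eta$, so large that $m^2(eQ)^{-c\lambda}\le\eta$ for all $Q\ge1$. Choose an even $d\le n$ and an integer $b$, with $d=n$ or $b=1$, such that $K=bd$ satisfies

$$\lambda\ln(eQ)\le K\le2\lambda\ln(eQ).$$

In particular, $m^2e^{-cK}\le\eta$. The unit is built in four steps.

1. Double $A$ and $B$ equally often, until their width is at least $m^2$. Then make copies $A_1$ and $B_1$. Choose sets $S_1,\dots,S_m$ of $n/2$ agents each, inside $m$ distinct teams of $A_1$. Choose $S'_1,\dots,S'_m$ likewise in $B_1$.

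2. The next layer contains copies $A_2,B_2$ of $A_1,B_1$. For each pair $(x,y)\in\{1,\dots,m\}^2$, it also contains a set $X_{xy}$ of $K$ agents with neighborhood $S_x\cup S'_y$.

3. The next layer contains copies $Y_A,Y_B$ of $A_2,B_2$ of width $b$, and a bundle $Y_{xy}$ of width $b$ for each pair. The teams of $Y_{xy}$ observe disjoint sets of $d$ members of $X_{xy}$. If $d<n$, the single team also observes $(n-d)/2$ members of one team of $A_2$, and as many members of one team of $B_2$. Different pairs use different teams of $A_2$ and $B_2$.

4. Apply Lemma 3 to the family consisting of the *rows* $\{Y_A,Y_{x1},\dots,Y_{xm}\}$ and the *columns* $\{Y_B,Y_{1y},\dots,Y_{my}\}$.

Two rows share $Y_A$, two columns share $Y_B$, and row $x$ meets column $y$ in $Y_{xy}$. So the family is $2$-wise intersecting.

Members of the sets $S_x$ and $S'_y$ have audiences at most $mK+n\le\max\{2n,2mK\}$. All other audiences are at most $2n$. This is the bound of Theorem 2(b), with $\kappa=12\lambda/\eta$.

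By symmetry, consider the test input in which $A$ fires. By Hoeffding's inequality, Eq. (6) and Lemma 2, the bundle $A$, its doublings, $A_1$, $A_2$ and $Y_A$ are all on, except with probability $O(e^{-cn})$. By Lemma 2 and Markov's inequality, at least half of the $m$ chosen teams of $A_1$ fire, again except with probability $O(e^{-cn})$. In each firing team, the set $S_x$ cooperates unanimously with probability $1/Q$, independently of the others. The probability that none does is at most $e^{-m/(2Q)}\le\eta$.

Condition on a state of this layer in which $A_1$ is on and some $S_x$ cooperates unanimously. For every $y$, the members of $X_{xy}$ then cooperate independently with probability at least $\alpha\zeta\ge1/2+2\gamma$. We claim that

$$\Pr(Y_{xy}\text{ is not on})\le4e^{-cK}. \tag{7}$$

If $d=n$, the proof of Lemma 2 applies, with independent variables in place of samples. It gives the bound $e^{-cbn}=e^{-cK}$.

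If $d<n$, then $K=d$. We exclude four events, each of probability at most $e^{-cK}$.

- The team of $A_2$ used by $Y_{xy}$ does not fire. This is covered by Lemma 2, since $K<n$.
- That team fires, but at least $\gamma K$ of its observed members defect. Their number $\xi$ is binomial, with mean at most $(1-\zeta)n/2\le\ln Q$. Hence $\Pr(\xi\ge\gamma K)\le e^{-\gamma K}\,\mathbb Ee^{\xi}\le e^{2\ln Q-\gamma K}\le e^{-\gamma K/2}$.
- At most $(1/2+\gamma)K$ members of $X_{xy}$ cooperate. This has probability at most $e^{-2\gamma^2K}$.
- $Y_{xy}$ fires but is not on. This has probability at most $e^{-2\gamma^2n}$.

Outside the first three events, $Y_{xy}$ sees more than

$$\frac{n-K}2-\gamma K+\Big(\frac12+\gamma\Big)K=\frac n2$$

cooperators, so it fires. This proves Eq. (7).

Thus a whole row is on, except with probability $\eta+4me^{-cK}+O(e^{-cn})$. Lemma 3, with $M=m^2+2$ and $bn\ge K$, adds an error of $O(m^2e^{-cK})+O(e^{-cn})$. The total is $O(\eta)+O(e^{-cn})$, which proves Theorem 2(b). ∎

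### 5.5 Using unlimited audiences

For part (a) we have $r=5$, so any five inputs must have a bundle in common. We achieve this by providing *every* possible neighborhood.

Double $A$ and $B$ once, and call the resulting layer $\Lambda_0$. For $j=1,\dots,6$ and every set $I$ of $n$ agents in $\Lambda_{j-1}$, the layer $\Lambda_j$ contains a bundle $X_I$ of width $b_j$, all of whose members observe $I$. The number $M_j$ of these bundles depends only on the earlier layers. We choose $b_j\ge16/\gamma$ so large that $M_je^{-cb_jn}\le\eta$.

A *history* lists the states of $\Lambda_0,\dots,\Lambda_6$ in consecutive rounds. Let $k_I$ be the number of cooperators in $I$. Call a history *typical* if $\Lambda_0$ contains at least $n$ cooperators and, in every $X_I$, at least a fraction $\zeta h(k_I)-\gamma$ cooperate. A bundle of width $2$ that is on contains more than $n$ cooperators. So, by Hoeffding's inequality, either test input gives a typical history except with probability $6\eta+O(e^{-cn})$.

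Each typical history determines the set of bundles of $\Lambda_6$ that are on. Let $\mathcal F$ be the family of these sets. We show that $\mathcal F$ is $5$-wise intersecting.

Fix five typical histories, not necessarily distinct. A nonempty set $J\subseteq\{1,\dots,5\}$ is *shared* in $\Lambda_j$ if at least $n$ agents of $\Lambda_j$ cooperate in all histories of $J$. It is *carried* by $\Lambda_j$ if some bundle $X_I$ of $\Lambda_j$ is on in all histories of $J$.

*Fact 1. If $J$ and $J'$ are shared in $\Lambda_j$, with $j\le4$, then $J\cup J'$ is carried by $\Lambda_{j+2}$.*

Form $I$ from $n/2$ agents that cooperate throughout $J$ and $n/2$ other agents that cooperate throughout $J'$. In each history of $J\cup J'$, at least a fraction $\alpha\zeta-\gamma\ge1/2+\gamma$ of $X_I$ cooperate. A uniformly random $n$-subset of $X_I$ has a strict cooperative majority in all these histories with probability at least $1-5e^{-2\gamma^2n}>0$. The bundle observing such a subset is on in all of them.

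*Fact 2. If $J$ is carried by $\Lambda_j$, then some subset of $J$ with more than $|J|/2$ elements is shared in $\Lambda_j$.*

On average, a member of the carrying bundle cooperates in at least $(1/2+\gamma)|J|$ histories of $J$. So at least a fraction $2\gamma$ of the members cooperate in more than half of them. Since $J$ has at most $32$ subsets, at least $2\gamma b_jn/32\ge n$ of these members cooperate in the same histories of $J$.

We apply these facts three times.

1. All singletons are shared in $\Lambda_0$. Hence all sets of size at most two are carried by $\Lambda_2$, and by Fact 2 they are shared there.
2. Therefore all sets of size at most four are carried by $\Lambda_4$. By Fact 2, all pairs and at least one triple are shared there.
3. This triple and the complementary pair cover all five histories. So one bundle of $\Lambda_6$ is on in all five.

Thus $\mathcal F$ is $5$-wise intersecting. Appending the layers of Lemma 3 gives a unit that fails with probability at most $10\eta+O(e^{-cn})$. This proves Theorem 2(a). ∎

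## 6 Conclusions

In this paper we have examined the limits of promoting cooperation by breaking ties. For the majority rule with $\alpha\le5/6$ and large $n$, the condition on the best network is simple: an agent facing a tie must be more likely to cooperate than to defect, once its payoff-driven decisions are counted. For $\alpha=0.7$, one of the values simulated in [1], any share of payoff-driven decisions below $2/7$ can be overcome. For $\alpha\ge5/6$, any share below $2/5$ can. In a well-mixed population the tolerable share vanishes like $1/n$.

The difference comes from overlapping neighborhoods. The ties that our networks exploit are exponentially rare, but many agents meet the same tie in the same round, and the network amplifies their joint response. Theorem 1(b) shows that monotone tie-breaking cannot do without such large audiences. A designer who influences only ties must therefore pay for it in the structure of the network.

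Our constructions need directed observation, synchronous rounds and large $n$, and we have not tried to keep the networks small. They do not determine the optimum for $n=4$. For $\alpha>5/6$, the exact critical level remains open: asymptotically it lies between $\max\{1/(2\alpha),9/17\}$ and $3/5$. We also do not know whether undirected regular graphs can tolerate a share of order $(\ln n)/n$.
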